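# No Bounded Extension Procedure Generates All Partitionable Graphs of a Given Clique Number ω ≥ 4

Claude

*Autonomous unpublished manuscript*

**Abstract**

A partitionable graph *extends* a smaller one if it contains all of its vertices and every maximum stable set of the smaller graph is the restriction of a maximum stable set of the larger. For every ω ≥ 4 we give arbitrarily large partitionable graphs, with clique number ω and n vertices, that extend no partitionable graph with fewer than cn^{1/3} vertices missing, where c > 0 depends only on ω. Hence the rank facets of these graphs cannot all be generated from finitely many partitionable graphs by extensions of bounded size. For ω ≥ 5 the graphs come from a new facet-generating procedure, which folds a web along Baxter permutations.

Keywords: stable set polytope, facets, partitionable graphs, Baxter permutations

## 1 Introduction

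Let G = (V, E) be a finite simple graph on n vertices, and let STAB(G) be the convex hull of the incidence vectors of its stable sets. For α, ω ≥ 2, the graph is *(α, ω)-partitionable* if n = αω + 1 and, for each vertex v, the set V ∖ {v} can be partitioned into α cliques of size ω and also into ω stable sets of size α. The *rank inequality*

$$\sum_{v\in V}x_v\le\alpha$$

then defines a facet of STAB(G). These facets generalize the odd hole and odd antihole inequalities, and go back to the work of Lovász [6] and Padberg [8] on minimal imperfect graphs.

For ω = 2 the partitionable graphs are the odd holes, and all of them arise from the 5-cycle by Wolsey's edge subdivision [9]. Several constructions play a similar role for larger cliques. Chvátal, Graham, Perold and Whitesides [4] gave a recursion that adds ω vertices at a time. Boros, Gurvich and Hougardy [3] generalized it, and Mayhew, Pivotto and Royle [7] studied its cubic case for Lehman matrices. Xavier and Campêlo [10] replace a clique with a multipartite graph, identify the old polytope with a face of the new one, and lift.

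The computations in [3] show that the recursion given there misses some graphs with α = ω = 4. This leaves open whether a larger finite collection of gadgets could generate all partitionable graphs with a given clique number.

In this paper, we show that it cannot when ω ≥ 4. Let G and G′ be partitionable graphs with V(G′) ⊊ V(G). We call G a *d-extension* of G′ if d = |V(G) ∖ V(G′)| and every maximum stable set of G′ has the form S ∩ V(G′), with S a maximum stable set of G. Nothing is assumed about the edges of the two graphs or about the clique number of G′.

The steps of [3,4] are ω-extensions. A step of [10] that takes the rank facet of one partitionable graph to that of another is also an extension. Indeed, the face isomorphism preserves the old coordinates, and the lifted inequality agrees with the old one on the face.

Our main result, Theorem 4.6, gives for all r ≥ ω ≥ 4 a partitionable graph with clique number ω and O(ωr³) vertices that is not a d-extension for any d ≤ r. For ω = 4 we use circulant graphs from [4]. For ω ≥ 5 we use the new procedure of Section 3.

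We do not settle the case ω = 3. The theorem also says nothing about procedures that discard vertices of their input, or that pass through graphs which are not partitionable, as clique projection [5] may do.

## 2 Preliminaries

We write **1**_R for the incidence vector of a set R, and x(R) for the sum of the entries of x on R. The all-ones matrix is J. We use the following known facts [2,4,8].

**Theorem 2.1** *An (α, ω)-partitionable graph has stability number α and clique number ω. It has exactly n maximum cliques Q_j and n maximum stable sets S_j. They can be indexed so that the matrices A and B with rows* **1**_{Q_j} *and* **1**_{S_j} *satisfy ABᵀ = J − I. All row and column sums of A equal ω, and those of B equal α.*

*Conversely, let n = αω + 1 with α, ω ≥ 2. Let A and B be n × n zero-one matrices with ABᵀ = J − I, such that all row and column sums of A equal ω. Joining two columns whenever they share a row of A gives an (α, ω)-partitionable graph. Its maximum cliques and maximum stable sets are the rows of A and B.*

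Both matrices are nonsingular, which is why the rank inequality defines a facet. Since A⁻¹ = J/ω − Bᵀ, we also have AᵀB = J − I, and every x ∈ ℝ^V satisfies

$$x=\sum_j\lambda_j\mathbf 1_{Q_j},\qquad \lambda_j=\frac{x(V)}{\omega}-x(S_j).\tag{1}$$

Suppose that G is a d-extension of G′. We call the vertices of G′ *kept* and the other vertices *deleted*. For each maximum stable set of G′, choose an index j such that S_j restricts to it, and call this index *kept*. The remaining d indices are *deleted*. For a kept index j, let Q′_j be the maximum clique of G′ that misses S_j.

**Lemma 2.2** *Suppose that d < α/ω.*

*(a) G′ has clique number ω, and S_j contains exactly d/ω deleted vertices for each kept j.*

*(b) For each kept j, the vector* **1**_{Q′_j} − **1**_{Q_j} *is a linear combination of the rows of A with deleted indices. The same holds with the roles of vertices and indices exchanged.*

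*(c) If Q_j has no deleted vertex, then j is kept and Q′_j = Q_j.*

**Proof.** Let G′ have parameters α′ and ω′. Then α − d ≤ α′ ≤ α and α′ω′ = αω − d. If ω′ < ω, then α′ω′ ≤ αω − α < αω − d. If ω′ > ω, then α′ω′ ≥ (α − d)(ω + 1) > αω − d. So ω′ = ω and α − α′ = d/ω, which proves (a).

For (b), apply (1) to **1**_{Q′_j}. The coefficient of a kept index i is 1 − |Q′_j ∩ S_i|, which is 1 for i = j and 0 otherwise. The same argument applies to Aᵀ and Bᵀ.

For (c), apply (1) in G′ to **1**_{Q_j}. The coefficient of a kept index i is 1 − |Q_j ∩ S_i|, which is again 1 for i = j and 0 otherwise. As the vector is nonzero, j is kept and Q′_j = Q_j. □

We also need a class of permutations introduced by Baxter [1] in the study of commuting functions. Let N be odd. A permutation π of {1, …, N} is a *complete Baxter permutation* if, whenever π(i) lies strictly between π(k) and π(k+1), we have i < k for odd k and i > k + 1 for even k.

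**Lemma 2.3** *Let π be a complete Baxter permutation. For even k, each of the sets π({1, …, k}) and π({N−k+1, …, N}) can be partitioned into pairs of consecutive integers. Moreover, π preserves parity.*

**Proof.** We show by induction on even k that all maximal intervals of π({1, …, k}) have even length. The integers strictly between π(k−1) and π(k), if any, form a maximal interval of π({1, …, k−2}). Adding π(k−1) and π(k) therefore creates one interval, made of these two integers and at most three old maximal intervals. Its length is even. The argument for final segments is symmetric.

For odd k, it follows that {1, …, N} ∖ {π(k)} splits into pairs of consecutive integers. Hence π(k) is odd. □

## 3 The procedure

Let ω ≥ 3, α ≥ 2 and n = αω + 1. The *web* on ℤ_n is the partitionable graph with maximum cliques and maximum stable sets

$$W_j=\{j,j+1,\dots,j+\omega-1\},\qquad U_j=\{j+\omega,j+2\omega,\dots,j+\alpha\omega\}.$$

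A *strand* is a sequence Z = (z_0, …, z_N) of integers, read modulo n, such that N is odd, z_N − z_0 ≤ n − ω, and

$$z_{2t}=z_0+t\omega,\qquad z_{2t+1}=z_0+t\omega+1.$$

Its *links* are the pairs e_k = {z_{k−1}, z_k}, for 1 ≤ k ≤ N. Each W_j meets Z in a link, in {z_0}, in {z_N}, or not at all. The link e_k lies in ω − 1 of these cliques if k is odd, and in one if k is even.

Let π be a complete Baxter permutation of {1, …, N}. To *fold* Z along π is to replace e_k with e_{π(k)} in every W_j that contains e_k, for all k simultaneously.

**Theorem 3.1** *Fold any number of pairwise disjoint strands, each along a complete Baxter permutation. The resulting sets Q_j are the maximum cliques of an (α, ω)-partitionable graph G. In particular, the rank inequality is facet-defining for* STAB(G).

*If U_j contains all even-indexed, or all odd-indexed, vertices of a strand, then so does the maximum stable set S_j of G.*

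**Proof.** Since π preserves parity, every link is used as often as before. So all row and column sums of the new clique matrix equal ω.

Fix j and a strand Z. We will replace U = U_j ∩ Z with a set U* ⊆ Z that agrees with U on z_0 and z_N and satisfies

$$|U^*\cap e_{\pi(k)}|=|U\cap e_k|\qquad(1\le k\le N).\tag{2}$$

Doing this on every strand gives a set S_j with |Q_i ∩ S_j| = |W_i ∩ U_j| for all i. Theorem 2.1 then applies.

The interval [z_0, z_N] meets at most one translate of [j, j+ω−1] by a multiple of n. Thus, for a suitable integer representative of j, the elements of U_j in this interval are those below j that are congruent to j − 1 modulo ω, and those above j that are congruent to j. There are four cases.

1. U is empty, or consists of all even-indexed or all odd-indexed vertices. Take U* = U.

2. U = {z_0, z_2, …, z_{k−2}} ∪ {z_{k+1}, z_{k+3}, …, z_N} for an even k with 2 ≤ k < N. This set misses e_k and meets every other link once. Take for U* the set of the same form with π(k) in place of k.

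3. U = {z_1, z_3, …, z_{k−1}} for an even k < N. This set meets exactly e_1, …, e_k, once each. By Lemma 2.3, the links e_{π(1)}, …, e_{π(k)} split into consecutive pairs. Let U* consist of the common vertex of each pair.

4. U = {z_k, z_{k+2}, …, z_{N−1}} for an even k ≥ 2. This set meets exactly e_k, …, e_N, once each. Proceed as in case 3, using final segments.

In each case (2) holds and the two ends are unchanged. Case 1 gives the last assertion. □

**Example 3.2** Let α = ω = 3, Z = (0, 1, 3, 4, 6, 7) and π = (1, 2, 5, 4, 3). Folding exchanges the links {3, 4} and {6, 7}. The cliques that change are Q_2 = {2, 6, 7}, Q_3 = {5, 6, 7}, Q_5 = {3, 4, 5} and Q_6 = {3, 4, 8}. The stable sets that change are S_3 = {2, 4, 9} and S_5 = {1, 6, 8}.

## 4 Graphs that are not bounded extensions

We first treat ω ≥ 5. Fix r ≥ ω, and put

$$u=26r+1,\quad p=4r,\quad q=20r-1,\quad H=500r^2+1,\quad X=2p+q.$$

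Consider an array of *cells* (x, y), with *columns* x = 1, …, X and *lines* y = 1, …, H.

- The first p columns have a cell on each line y ≤ u and each line y ≥ H − u + 2.
- The next q columns have a cell on every line.
- The last p columns have a cell on each line y ≤ u − 1 and each line y ≥ H − u + 1.

Thus the lowest u − 1 lines and the highest u − 1 lines meet every column. Each column has an odd number of cells, and their lines alternate in parity.

Add two extra elements, for a total of N = 2 + 2p(2u−1) + qH, which is odd. We number these elements from 1 to N in two ways. In both numberings, one extra element comes first and the other comes last.

- The *time* runs through the columns from left to right, going up the odd columns and down the even ones.
- The *position* runs through the lines from bottom to top, going right along the odd lines and left along the even ones.

Let π(k) be the position of the element with time k.

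**Lemma 4.1** *π is a complete Baxter permutation.*

**Proof.** Consider the elements with times k and k + 1. If one is an extra element, or if they lie in different columns, their positions are consecutive. Otherwise they are cells (x, y) and (x, y′) with y < y′, in one order or the other. The cell (1, 1) has time 2 and every column has odd length, so y is odd exactly when k is even.

Suppose that y is odd. The positions between the two cells belong to the parts of lines y and y′ to the right of column x, and to the lines strictly between y and y′. Such intermediate lines exist only if x ≤ p and y = u, and then they begin after column p. So all these cells have later times.

If y is even, we get the parts of the two lines to the left of column x. Intermediate lines exist only if x > p + q and y = u − 1, and then they end at column p + q. So all these cells have earlier times. □

Let α = 10rH, n = αω + 1 and g = 5rH + 7r. Take two strands with N links each, starting at 0 and at gω + 3. Since 2α − N = 84r² − 8r − 1 ≥ 2r + 3, each of them satisfies

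$$z_0+n-z_N=\Bigl(\alpha-\frac{N-1}{2}\Bigr)\omega\ge(r+2)\omega.\tag{3}$$

Represent the vertices by 0, …, n − 1. The first strand uses the residues 0 and 1 modulo ω. The second uses 3 and 4 until it passes n, and 2 and 3 afterwards. So the strands are disjoint.

Let G_r be the graph obtained by folding both strands along π. On either strand we identify the link e_i with the element at position i.

Given a strand and an index j, represented in [z_0, z_0 + n), define the *time of j* on that strand by

$$k(j)=1+\Bigl\lceil\frac{j-z_0}{\omega}\Bigr\rceil+\Bigl\lceil\frac{j-z_0-1}{\omega}\Bigr\rceil .$$

For 2 ≤ k ≤ N, the cliques Q_j that meet the strand in e_{π(k)} are exactly those with k(j) = k. Their indices differ by less than ω.

Call a cell (x, y) *deep* if 2r < y ≤ H − 2r and its line has at least 3r cells on each side of it. The two strands are placed so that every index is surrounded by deep cells on one of them.

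**Lemma 4.2** *For every j ∈ ℤ_n there is a strand on which all of k(j) − 2r, …, k(j) + 2r are times of deep cells.*

**Proof.** Let τ = 2 + p(2u−1), the first time in column p + 1. Write t = k − τ, and let ‖t‖ be the distance from t to the nearest multiple of H. The q middle columns occupy the intervals iH ≤ t < (i+1)H, for 0 ≤ i < q. The time t + τ belongs to a deep cell in each of the following cases:

(i) 3rH ≤ t < (q − 3r)H and ‖t‖ > 2r;

(ii) 2r < |t − iH| ≤ u − 2 for some i with 0 ≤ i ≤ q.

In both cases the line y of the cell satisfies 2r < y ≤ H − 2r. In case (i), there are at least 3r middle columns on each side of the cell. In case (ii), the line meets every column, and there are at least p − 1 ≥ 3r columns on each side.

Let t_1 and t_2 be the values of k(j) − τ on the two strands. They lie in [1 − τ, 2α + 1 − τ], where 2α = (q+1)H = 20rH. Since 1 ≤ k(j) − 2(j − z_0)/ω < 3, we have

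$$t_1-t_2\equiv 10rH+14r+\varepsilon\pmod{20rH},\qquad|\varepsilon|\le3 .$$

Consequently one of the two values, say t, lies in [4rH, 15rH]. If ‖t‖ > 4r, then (i) applies to every integer within 2r of t.

Otherwise, the other value t′ satisfies 10r − 3 ≤ ‖t′‖ ≤ 18r + 3. Since u + 1 < τ < H − u, its nearest multiple iH has 0 ≤ i ≤ q. Every integer within 2r of t′ has distance between 8r − 3 and 20r + 3 from iH, so (ii) applies. □

We next examine short combinations of cliques of G_r. Suppose that R ⊆ V and

$$\mathbf 1_R=\sum_j\lambda_j\mathbf 1_{Q_j},\qquad\text{with at most } r+1 \text{ nonzero coefficients.}\tag{4}$$

Join two indices in the support of λ if their cyclic distance is less than ω. We call the connected components *clusters*.

For a given strand Z, let μ_i be the sum of the λ_j with Q_j ∩ Z = e_i. Define μ_0 and μ_{N+1} in the same way, using {z_0} and {z_N}. The vector μ has at most as many nonzero entries as λ, and

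$$\mathbf 1_R(z_i)=\mu_i+\mu_{i+1}\qquad(0\le i\le N).\tag{5}$$

**Lemma 4.3** *Every cluster K has λ(K) ≥ 0. Suppose moreover that some index in K has time k on Z, with 2r + 2 ≤ k ≤ N − 2r. Then all times occurring in K are within 2r of k, and λ(K) is the sum of μ_{π(k′)} over these times k′.*

**Proof.** The union of the W_j with j ∈ K is a cyclic interval of at most (r+1)ω vertices. It is disjoint from the corresponding intervals of the other clusters. Represent it by consecutive integers. By (3), each strand meets it in at most two residue classes modulo ω.

Since ω ≥ 5, some residue class P of the interval avoids both strands. Folding does not move the vertices of P. So Q_j contains exactly one of them if j ∈ K, and none if j lies in another cluster. Hence λ(K) = |R ∩ P| ≥ 0.

Any two indices in K are within rω of each other, and moving an index by ω changes its time by 2. This bounds the times. Finally, indices in the support of λ with the same time belong to the same cluster, which gives the formula for λ(K). □

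**Lemma 4.4** *The graph G_r is not a d-extension of a partitionable graph for any d ≤ r.*

**Proof.** Suppose that it is a d-extension of G′. Since d ≤ r < α/ω, Lemma 2.2 applies.

*Step 1: some deleted vertex is close to a deep link.* Let C be the set of deleted vertices. By (1) and Lemma 2.2(a), the vector **1**_C has the form (4), with λ supported on the d deleted indices. Its coefficients sum to d/ω > 0, so some cluster K has λ(K) > 0.

Apply Lemma 4.2 to an index in K, and let Z be the strand it provides. By Lemma 4.3, we have μ_f ≠ 0 for some deep link e_f of Z. Follow μ_f, μ_{f+1}, … up to the last nonzero entry before a zero. By (5), this gives a deleted vertex z_i with f ≤ i ≤ f + r − 1.

Let z_h be the first kept vertex after z_i. Then z_{h−1} is deleted, and f < h ≤ f + 2r − 1.

*Step 2: a maximum clique of G′ has at most two vertices in Z.* By (3), the sets U_j with j = z_0 − tω, for 1 ≤ t ≤ r + 1, contain all even-indexed vertices of Z. By Theorem 3.1, so do the sets S_j, and at least one of these indices is kept. Thus the kept even-indexed vertices form a stable set of G′. The same holds for the odd-indexed vertices, using j = z_1 − tω.

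*Step 3: every maximum clique Q′ of G′ through z_h contains z_{h+1}.* By Lemma 2.2(b), the vector **1**_{Q′} has the form (4). From now on, λ and μ refer to this expansion.

By (5), μ_h + μ_{h+1} = 1. Let [a, b] be the maximal interval of nonzero entries of μ that contains h or h + 1. It has at most r + 1 elements, so it lies in [f − r, f + 3r]. Since e_f is deep, the links e_a, …, e_b all lie on the line of e_f.

By (5), both z_{a−1} and z_b belong to Q′. By Step 2, no other vertex of Z does. Equation (5) now forces μ to vanish outside [a, b] and to take the values 1, −1, …, 1 on it.

Suppose that a < b, so that μ_{a+1} = −1. Let K be the cluster containing the indices that contribute to μ_{a+1}. The cell e_{a+1} has at least 2r cells above it and 2r cells below it in its column. By Lemma 4.3, all times occurring in K belong to this column. The other cells of the column lie on other lines, so μ vanishes on them. Hence λ(K) = −1, contrary to Lemma 4.3.

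So a = b, and Q′ ∩ Z is a link containing z_h. Since z_{h−1} is deleted, this link is {z_h, z_{h+1}}.

It follows that z_{h+1} is kept and lies in all ω maximum cliques of G′ through z_h. The clique matrix of G′ therefore has two equal columns. This is impossible, because it is nonsingular. □

For ω = 4 there is no room for two strands and an unused residue class. We use instead a family of circulant graphs from [4]. Let n = 4m² + 1, and put

$$Q_j=j+\{0,1,2m,2m+1\},\qquad S_j=j-1-\{2s+4mt:\ 0\le s,t<m\}$$

in ℤ_n. Each of 0, …, n − 2 is, in exactly one way, the sum of an element of the first set in braces and an element of the second. So ABᵀ = J − I. Let T_m be the resulting (m², 4)-partitionable graph.

**Lemma 4.5** *The graph T_m is not a d-extension of a partitionable graph for any d ≤ m/5.*

**Proof.** Suppose that it is, and let D = d + 1. Then m ≥ 5, Lemma 2.2 applies, and 2D ≤ 2m − 2.

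Define φ: ℤ² → ℤ_n by φ(x, y) = x + 2my. Distinct points with the same image are at distance at least 2m in the maximum norm. We represent both vertices and indices by lattice points. The clique with index (x, y) is then the image of the square {x, x+1} × {y, y+1}.

We claim that, for each kept index j, the clique Q′_j is the image of a product X_j × Y_j of two 2-element sets, lying within distance D of j.

By Lemma 2.2(b), the vector **1**_{Q′_j} is a combination of at most d + 1 cliques, including Q_j. Group those with nonzero coefficients into the components of their intersection graph. Along a spanning tree, each component lifts to a family of squares on whose union φ is injective. Its contribution to the combination is a nonzero zero-one function. The generating Laurent polynomial of this function, in variables ξ and η, is divisible by (1+ξ)(1+η).

So every horizontal or vertical line that meets its support meets it at least twice. The support therefore has at least four points, and is a product if it has exactly four. As |Q′_j| = 4, there is just one component, and the claim follows.

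By the same argument for the transposed matrices, the indices of the cliques of G′ through a kept vertex v form a product X′_v × Y′_v of 2-element sets, within distance D of v. Since 2D < 2m, for kept lattice points v and j we have

$$v\in X_j\times Y_j\iff j\in X'_v\times Y'_v .$$

Call j *intact* if Q_j has no deleted vertex. By Lemma 2.2(c), the product X_j × Y_j is then the original square. The number of indices in ℤ_n that are not intact is between 1 and 4d, and 4d(4m+1) ≤ n. After a translation, we may thus assume that 0 is not intact while −1, …, −4m are. In particular, the indices (c, 0) with −D ≤ c < 0 are intact, and so are the indices (c, −1) with |c| < 2m.

For |x| ≤ 2D, the vertex (x, 0) lies in the intact cliques with indices (x−1, −1) and (x, −1). Hence

$$X'_{(x,0)}=\{x-1,x\}.\tag{6}$$

We show next that, for |c| ≤ D, the index (c, 0) is kept and

$$X_{(c,0)}=\{c,c+1\},\qquad 0\in Y_{(c,0)}.\tag{7}$$

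This is clear for c < 0. Let c ≥ 0, and assume it for c − 1. The vertex (c, 0) lies in Q′_{(c−1,0)}, so 0 ∈ Y′_{(c,0)}. By (6), the index (c, 0) is kept and its clique contains the vertex (c, 0). Thus 0 ∈ Y_{(c,0)}. For each x ∈ X_{(c,0)}, this clique contains (x, 0), and (6) gives x ∈ {c, c+1}. This proves (7).

Finally, the vertex v = (0, 1) lies in the intact clique with index (−1, 0), so 0 ∈ Y′_v. For each c ∈ X′_v we then have v ∈ Q′_{(c,0)}, and (7) gives c ∈ {−1, 0}. So X′_v = {−1, 0}, and v ∈ Q′_{(0,0)}. Together with (7), this shows that Q′_0 = Q_0. But Q_0 has a deleted vertex, a contradiction. □

**Theorem 4.6** *For all integers r ≥ ω ≥ 4 there is a partitionable graph with clique number ω, and with more than r and at most 6000ωr³ vertices, that is not a d-extension of a partitionable graph for any d ≤ r.*

*Consequently, for no ω ≥ 4 can all partitionable graphs with clique number ω be obtained from finitely many partitionable graphs by extensions of bounded size.*

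**Proof.** For ω = 4, take T_{5r}, which has 100r² + 1 vertices, and apply Lemma 4.5. For ω ≥ 5, take G_r, which has 10ωr(500r² + 1) + 1 vertices, and apply Lemma 4.4.

Given a finite set of initial graphs and a bound on the extensions, choose r ≥ ω larger than this bound and than the order of each initial graph. The graph obtained is neither an initial graph nor the result of a permitted step. □

**Example 4.7** The bound in Lemma 4.5 has the right order of magnitude. Let m ≥ 2, n′ = n − 4m and P_k = {2s + 4mt : 0 ≤ s < m, 0 ≤ t < k}. Using P_{m−1} in place of P_m in the definition of T_m gives a partitionable graph on ℤ_{n′}.

For 0 ≤ v, j < n′, put δ = j − 1 − v. If δ ≥ 0, then δ ∈ P_m exactly when δ ∈ P_{m−1}. If δ < 0, then δ + n ∈ P_m exactly when δ + n′ ∈ P_{m−1}. Hence T_m is a 4m-extension of this smaller graph.
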